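# Optimal Delay Performance of Large Antenna Arrays That Must Learn the Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large antenna arrays are expected to make low-latency links reliable, but a transmitter without channel reciprocity must learn its beams within the deadline. We determine the resulting limit on the delay violation probability, over all training, beamforming, coding and retransmission strategies. The model is i.i.d. Rayleigh block fading with $M$ transmit and $N$ receive antennas, slots of $n$ symbols, a short-term power limit $\rho$, no a priori channel knowledge, and noiseless output feedback. Each packet may use $w+1$ slots, and $n\to\infty$ with $\rho,N,w$ fixed.

At a constant arrival rate, we find the optimal exponent for every growing array. It is set by outage up to $M=\sqrt n$, by channel estimation beyond that, and it saturates at $M=n$. For $M\ge n$ and arrival rate $r\ln n$ with $r<N$, the optimal violation probability is $(1+\rho)^{-((w+1)N-r)n+o(n)}$. For $M\ge n$, one receive antenna and a power limit that allows short bursts, we refine this trade-off to an accuracy of $o(1)$ nats per symbol. In particular, an exponentially small violation probability $\epsilon$ within one slot asymptotically costs the same as shortening the slot by $\ln(1/\epsilon)/\ln(1+\rho)$ symbols.

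## I. Introduction

Control applications require a wireless link to deliver every packet by a short deadline, with a very small probability of failure. A short deadline offers little time diversity, so the usual remedy is to add antennas. When the channel is known, a large enough array can meet any reliability target.

Without reciprocity, however, the transmitter obtains channel state information (CSI) only by probing the channel, and probing takes time from the same deadline. Schiessl, Al-Zubaidy, Skoglund and Gross [1] studied this conflict for a single antenna. They asked how a slot should be divided between training and data, and how the answer depends on the required delay violation probability. They closed by pointing to multiple antennas, which bring diversity and beamforming but need more estimation. Their analysis optimizes one pilot-based protocol under an approximate error model. We ask how small the violation probability of a large array can be made by *any* strategy.

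In information theory, the cost of training was analyzed by Hassibi and Hochwald [2], and the effect of finite blocklength on quasi-static fading by Yang et al. [3]. Two papers on throughput are closest to our channel model. Santipach and Honig [4] optimized pilot-based beamforming with limited feedback when the coherence time is proportional to $M$, and obtained the rate $\ln M-2\ln\ln M+O(1)$. Chen [5] allowed arbitrary feedback codes and showed that a finite coherence time keeps the capacity bounded as $M\to\infty$. Neither treats deadlines. Koyuncu et al. [6] studied outage when training is interleaved with feedback. Optimal delay exponents were investigated by Sahai [7] for discrete memoryless channels with feedback, and by Khisti and Draper [8] for fading at high signal-to-noise ratio (SNR) with receiver CSI and no feedback.

In networking, effective capacity [9] and stochastic network calculus [10] convert a given service process into delay guarantees. Queueing analyses of specific multi-antenna protocols with imperfect CSI appear in [11], [12]. For systems with reciprocity, Östman et al. [13] showed that the error probability at a fixed blocklength can vanish as the array grows. To our knowledge, no published work gives matching bounds on the delay violation probability when the array must be trained through feedback.

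We consider i.i.d. Rayleigh block fading with noiseless output feedback and a short-term power limit. The slot length $n$ grows, while the SNR $\rho$, the number $N$ of receive antennas and the deadline $w$ stay fixed. Let $p^*$ be the optimal violation probability. There are three contributions:

- **Array size.** At a constant arrival rate, for any $M\to\infty$ and $K=\min\{M,n\}$,
$$\ln(1/p^*)=(1+o(1))(w+1)N\min\{M\ln M,\;K\ln(1+\rho n/K)\}.$$
The second term comes from an error floor that holds at every finite $n$ and that no number of transmit antennas removes (Lemma 1, Theorem 1).

- **Rate against reliability.** For $M\ge n$ and arrival rate $r\ln n$ with $r<N$, the optimal exponent is $((w+1)N-r)\,n\ln(1+\rho)+o(n)$ (Theorem 2). Thus each received sample can supply either $\ln n$ nats of data or $\ln(1+\rho)$ nats of reliability.

- **The trade-off to a vanishing rate gap.** For $N=1$, $M\ge n$ and a growing burst allowance, we determine $\ln(1/p^*)$ up to $o(n/\ln n)$. This is the effect of changing the arrival rate by $o(1)$. The result covers all arrival rates at least a constant below $\ln(1+\kappa n)$, where $\kappa=\rho^2/(3e(1+\rho))$ (Theorem 3).

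We use no normal approximation, and we do not assume that the receiver detects its errors.

Several tools are borrowed. The determinant in our bounds is the one in the pairwise error bound for coherent space-time codes [14]. Changing the channel law over a backlog period, and resolving a decoder's list through feedback, follow [7]. We also use the recursive bound on the channel estimate from [5], interleaved training [6], duality bounds [15], superimposed pilots [16] and subspace decoding [17].

Sec. II gives the system model and Sec. III the analysis. Sec. IV evaluates the error floor, and Sec. V concludes. Information is measured in nats, and $\Lambda=\ln(1+\rho)$. For matrices, $\|\cdot\|$ is the operator norm and $\dagger$ the conjugate transpose. A probability is *negligible* if, for every $c$, it is below $e^{-cn}$ for large $n$. Codebook sizes are rounded down to powers of two without further mention.

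## II. System Model

### A. Channel and Feedback

Time is divided into slots of $n$ symbols. Within a slot, the input $x_t\in\mathbb C^M$ produces the row vector
$$Y_t=x_t^\dagger H+Z_t\in\mathbb C^N,\qquad t=1,\dots,n. \tag{1}$$
The entries of $H=[h_1,\dots,h_N]$ and of the noise $Z_t$ are independent $\mathcal{CN}(0,1)$. The matrix $H$ is drawn afresh in every slot, and neither side knows it. The transmitter learns $Y_t$ before choosing the next input.

### B. Training and Data Transmission

We impose no division into training and data. An input may be any function of the packets that have arrived, the earlier outputs, and randomness shared with the receiver. For every realization and every interval $I$ of symbols in a slot, we require
$$\sum_{t\in I}\|x_t\|^2\le\rho(|I|+b),\qquad 0\le b=o(n/\ln n). \tag{2}$$
For $b=0$ this is a peak power limit. A positive burst allowance $b$, as in [18], lets codeword amplitudes fluctuate but rules out power allocation on the scale of a slot.

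### C. Queueing Model

At the start of slot $i\ge1$, a packet $U_i$ of independent fair bits arrives. Its size is $\alpha n>0$ nats, where the arrival rate $\alpha$ may depend on $n$. The receiver must produce an estimate $\hat U_i$ by the end of slot $i+w$, where $w\ge0$. Late and incorrect packets both count as violations. The optimal delay violation probability is
$$p^*=\inf_{\text{strategies}}\ \sup_{i\ge1}\ \mathbb P\{\hat U_i\ne U_i\}.$$

### D. Problem Statement

We want to know how $p^*$ depends on the array size, the arrival rate and the deadline, and how much time a given reliability costs. All limits are taken as $n\to\infty$ with $\rho>0$, $N$ and $w$ fixed.

## III. Analysis

Secs. III-A to III-C provide a queueing bound, the lower bounds on $p^*$, and the codes that we use. Sec. III-D treats a constant arrival rate, Sec. III-E growing rates, and Sec. III-F the refined trade-off.

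### A. Queueing Analysis

A *slot protocol* takes a bit string and delivers an estimate of its first $S$ nats. The service $S$ is determined by the receiver's observations, so the transmitter also knows it. Let $p_{\rm und}$ bound the probability that the estimate is wrong, for every string.

In each slot, we apply the protocol to the backlog, padded with zeros, and remove whatever the receiver delivered. The two sides stay synchronized even after an error. The cumulative departures by the end of slot $t$ are $\min_{0\le u\le t}(u\alpha n+S_{u+1}+\dots+S_t)$. A packet that departs on time is served in slots $i,\dots,i+w$. Therefore
$$p^*\le\sup_i\sum_{j=1}^{i}\mathbb P\{S_{i-j+1}+\dots+S_{i+w}<j\alpha n\}+(w+1)p_{\rm und}. \tag{3}$$

### B. Lower Bounds on the Violation Probability

Let $K=\min\{M,n\}$ and
$$\Psi=K\ln\bigl(1+\rho(n+b)/K\bigr).$$
This expression increases with $K$, so $\Psi\le\Lambda n+b$.

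**Lemma 1.** *For all parameter values, $p^*\ge\frac12e^{-(w+1)N\Psi}$.*

*Proof.* Fix the packets, the shared randomness and an output sequence. These determine the input matrix $X=[x_1,\dots,x_n]$ of each slot. After integrating over $H$, the outputs $y\in\mathbb C^n$ of one antenna in one slot contribute the density factor
$$\frac{\exp(-y^\dagger(I+X^\dagger X)^{-1}y)}{\pi^n\det(I+X^\dagger X)}\ge e^{-\Psi}\pi^{-n}e^{-\|y\|^2}.$$
The inequality holds because $X^\dagger X$ has rank at most $K$ and trace at most $\rho(n+b)$. Hence the output density of the first $w+1$ slots is at least $e^{-(w+1)N\Psi}$ times that of pure noise. Under pure noise, $\hat U_1$ is wrong with probability at least $1/2$. ∎

At higher rates it suffices to silence part of a slot. Fix integers $0\le m_1,\dots,m_N\le n$, and put $X_k=[x_1,\dots,x_{m_k}]$. In the *muted channel*, antenna $k$ receives only noise up to time $m_k$. At that time $h_k$ is drawn from $\mathcal{CN}(0,(I+X_kX_k^\dagger)^{-1})$, and (1) applies afterwards. Thus the muted samples convey neither data nor a channel estimate.

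**Lemma 2.** *Mute a total of $D$ samples in the first $s$ slots, where $s$ is bounded. Suppose that, on the muted channel, every strategy gets some packet due by slot $s$ wrong with probability at least $1/\ln^2n$. Then*
$$\ln(1/p^*)\le\Lambda D+o(n/\ln n).$$

*Proof.* Let $y_k$ be the first $m_k$ outputs of antenna $k$ in a slot, and let $V_k=\Re(y_k^\dagger X_k^\dagger h_k)$. We have
$$\|h_k\|^2+\|y_k-X_k^\dagger h_k\|^2=h_k^\dagger(I+X_kX_k^\dagger)h_k+\|y_k\|^2-2V_k.$$
So the ratio of the true to the muted joint density of channels and outputs is the product, over slots and antennas, of
$$e^{2V_k}/\det(I+X_k^\dagger X_k).$$
By (2), each determinant is at most $e^{\Lambda m_k+b}$.

Under the muted law, $V_k$ is conditionally a centered Gaussian with variance at most $\|y_k\|^2$, since $X_k^\dagger(I+X_kX_k^\dagger)^{-1}X_k\preceq I$. Thus $\mathbb EV_k^2\le n$, and all $|V_k|$ are at most $n^{2/3}$ except with probability $sNn^{-1/3}$. A union bound over at most $s$ packets gives
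$$s\,p^*\ge(\ln^{-2}n-sNn^{-1/3})\exp\bigl(-\Lambda D-sN(b+2n^{2/3})\bigr).\qquad∎$$

To apply Lemma 2 with Fano's inequality, we bound the *information of a slot*. This is the mutual information between the packets and the slot's outputs, given the earlier outputs and the shared randomness.

Condition on the packets, the shared randomness and all outputs up to time $t$. The channel vectors drawn so far are then independent Gaussians. For one of them, with mean $\hat h_t$ and covariance $\Sigma_t\preceq I$, the output and the update are
$$Y_t=x_t^\dagger\hat h_{t-1}+\sqrt{1+v_t}\,\xi_t,\qquad \hat h_t=\hat h_{t-1}+\frac{\Sigma_{t-1}x_t}{\sqrt{1+v_t}}\xi_t,\qquad \Sigma_t^{-1}=\Sigma_{t-1}^{-1}+x_tx_t^\dagger. \tag{4}$$
Here $v_t=x_t^\dagger\Sigma_{t-1}x_t$, and $\xi_t\sim\mathcal{CN}(0,1)$ is independent of the past. The estimate is a martingale that starts from zero when the muting ends. Since $\Sigma_{t-1}^2\preceq\Sigma_{t-1}$,
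$$\mathbb E\|\hat h_t-\hat h_{t-1}\|^2\le\mathbb E\frac{v_t}{1+v_t}\le1. \tag{5}$$

**Lemma 3.** *For every $M$, a slot with $\ell$ unmuted samples has information at most $\ell\ln n+O(n)$.*

*Proof.* By (5) and Doob's inequality, $\mathbb E\max_t\|\hat h_t\|^2\le4n$. By (2) and (4), the expected received energy is $O(n^2)$. Muted samples contribute no information, and every sample has conditional entropy at least $\ln\pi e$. The Gaussian entropy bound now gives at most $\ell\ln(O(n^2)/\ell)\le\ell\ln n+O(n)$. ∎

### C. Codes for an Unknown Gain

A *random codeword* of length $L$, power $P$ and frame length $q$ consists of $L/q$ independent frames. Each is uniform on $\{z\in\mathbb C^q:qP/4\le\|z\|^2\le qP\}$. Call $c$ *$\varepsilon$-close* to $y$ if its squared distance from the complex line through $y$ is at most $\varepsilon LP$. If $y=\beta c+\nu$ with $\beta\neq0$, then $c$ is $\varepsilon$-close to $y$ whenever
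$$\|\nu\|^2\le\varepsilon LP|\beta|^2. \tag{6}$$

**Lemma 4.** *There are constants $\delta_q$, tending to zero as $q\to\infty$, such that:*

*(a) A random codeword is $\varepsilon$-close to a given $y$ with probability at most $Le^{\delta_qL}\varepsilon^{L-1}$.*

*(b) For $\varepsilon<1/4$, its support contains a codebook of size at least $(Le^{\delta_qL}(9\varepsilon)^{L-1})^{-1}$ that is decoded correctly, without knowledge of $\beta$, whenever (6) holds.*

*Proof.* (a) On its support, the codeword density is $(\pi eP)^{-L}e^{\delta_qL}$, where $e^{q\delta_q}=q!\,e^q/(q^q(1-4^{-q}))$. Stirling's formula gives $\delta_q\to0$. The close codewords lie in the product of a disc and a ball, of volume
$$\pi LP\,\frac{(\pi\varepsilon LP)^{L-1}}{(L-1)!}\le L(\pi eP)^L\varepsilon^{L-1}.$$

(b) Choose codewords greedily, so that none is $9\varepsilon$-close to an earlier one. By (a), this reaches the stated size. The sine of the angle between complex lines is a metric, and codeword norms differ by at most a factor of two. So if two codewords were $\varepsilon$-close to the same $y$, each would be $9\varepsilon$-close to the other. The decoder can therefore output the unique $\varepsilon$-close codeword. ∎

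### D. Constant Arrival Rate

**Theorem 1.** *Let $\alpha$ converge to a positive constant, and let $M\to\infty$ at any speed. Then*
$$\ln(1/p^*)=(1+o(1))\,(w+1)N\min\{M\ln M,\Psi\}.$$

*Proof. Converse.* Lemma 1 gives the bound with $\Psi$. For the other bound, fix a small $g>0$. The event that $\sum_k\|h_k\|^2\le g$ in each of the first $w+1$ slots has probability at least
$$\bigl(e^{-g}g^{MN}/(MN)!\bigr)^{w+1}=\exp\bigl(-(1+o(1))(w+1)NM\ln M\bigr).$$
Given such channels, the mutual information is at most the received signal energy, which is at most $(w+1)g\rho(n+b)$. For small $g$ this is below $\alpha n/4$. By Fano's inequality, $\hat U_1$ is then wrong with probability at least $1/2$.

*Achievability.* Fix $0<\eta<1$, and put $L=\lfloor\eta n/N\rfloor$, $m=n-NL$ and $K'=\min\{M,m\}$. Train $K'$ antennas with $K'$ rows of the $m$-point Fourier matrix, scaled so that $\|x_t\|^2=\rho$. Receive antenna $k$ obtains $\sqrt E\,h_k$ in unit noise on these $K'$ coordinates, where $E=\rho m/K'$. Let $f_k$ be the unit vector along this observation.

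Encode the latest $w+1$ packets with Lemma 4(b), using $q=1$, $P=\rho$ and a sufficiently small constant $\varepsilon$. Send the codeword on $f_1,\dots,f_N$ in turn. Antenna $k$ receives copy $k$ with gain $\beta=f_k^\dagger h_k$.

Let $\sigma=\sqrt{\ln K'}$. Except with negligible probability, the noise in a copy has energy at most $\sigma n$. Accept a copy $y$ if $\|y\|\ge(1+\varepsilon^{-1/2})\sqrt{\sigma n}$. Under the noise bound, every accepted copy satisfies (6). Also, a copy is accepted whenever $|\beta|^2\ge G$, for a suitable $G=O(\sigma)$.

Gaussian conditioning gives $\sqrt{1+E}\,\beta=\sqrt{E\Gamma}+\zeta$. Here $\Gamma$ is a sum of $K'$ independent unit exponentials, and $\zeta\sim\mathcal{CN}(0,1)$ is independent of $\Gamma$. Thus $|\beta|^2<G$ implies
$$E\Gamma<(1+E)G/\eta+|\zeta|^2/(1-\eta).$$
Put $z=\min\{E,K'\}$. The Chernoff bound with parameter $(1-\eta)^2z/E$ gives
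$$\mathbb P\{|\beta|^2<G\}\le\eta^{-1}e^{(1+z)G/\eta}\bigl(1+(1-\eta)^2z\bigr)^{-K'}.$$
For large $n$ we have $\rho\le z\le K'$. Since $z/\ln(1+z)$ is increasing, $(1+z)G=o(K'\ln(1+z))$. Moreover, $K'\ge(1-\eta)K$ and $E\ge(1-\eta)\rho n/K$. By concavity of the logarithm, the exponent is at least
$$\bigl((1-\eta)^4-o(1)\bigr)K\ln\bigl(1+\min\{\rho n/K,K\}\bigr)\ge\bigl((1-\eta)^4-o(1)\bigr)\min\{M\ln M,\Psi\}.$$
Each packet appears in $(w+1)N$ copies with independent gains. Negligible events do not affect the exponent because $\Psi=O(n)$. Let $\eta\to0$. ∎

For $M\le\sqrt n$, the minimum is asymptotically $M\ln M$. That converse holds even with perfect CSI, so learning the channel costs nothing to first order. For $\sqrt n\le M\le n$, the minimum is asymptotically $M\ln(1+\rho n/M)$. Beyond $M=n$ it stays at $(1+o(1))\Lambda n$.

### E. The Trade-off Between Rate and Reliability

Let $M\ge n$. At high rates the transmitter must use each spatial stream as soon as it is safe to do so, while it keeps searching for the others. Put
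$$L_0=\lceil n/\ln^2n\rceil,\quad L_1=\lceil n/\ln^4n\rceil,\quad \beta_0=\frac{\sqrt n}{\ln^3n},\quad \varepsilon_0=\frac{\ln^{13}n}{n},\quad \rho_0=\rho\Bigl(1-\frac1{\ln^2n}\Bigr).$$
A *guarded code* is the code of Lemma 4(b) with $q=1$, $\varepsilon=\varepsilon_0$ and length between $L_0$ and $n$. It carries $\ln n-O(\ln\ln n)$ nats per symbol. For large $n$, (6) holds with $\varepsilon_0$ whenever
$$P\ge\rho/(N\ln^2n),\qquad|\beta|\ge\beta_0/2,\qquad\|\nu\|^2=O(n\ln^2n). \tag{7}$$

The *acquisition protocol* runs as many rounds of $L_0+NL_1$ symbols as fit in the slot. A round has three steps.

1. **Probe and transmit.** For $L_0$ symbols, send a pilot of power $\rho_0$ on a fresh antenna, namely antenna $t$ at time $t$. Superimpose one guarded codeword of power $\rho/(N\ln^2n)$ on each stream verified so far.
2. **Update.** Apply to the $L_0\times N$ output block a projection of rank $L_0-N$ that annihilates these codewords. Store the result in the rows of an $M\times N$ matrix $\Omega$, initially zero, that belong to the probed antennas. Put $F=\Omega/\|\Omega\|$.
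3. **Test.** Send each column of $\sqrt\rho F$ a total of $L_1$ times. Averaging gives both sides an estimate $\hat B$ of $B=F^\dagger H$. The test *verifies $k$ streams* if $\hat B$ has at least $k$ singular values of size $\beta_0$ or more.

Step 1 uses the earlier test that verified the most streams. The transmitter precodes with $F$ times the left singular vectors of $\hat B$, and the receiver applies the right singular vectors. These beams are supported on earlier antennas, so $\|x_t\|^2\le\rho$.

Call a slot *regular* if two conditions hold. First, the noise and the first $n$ rows of $H$ have total energy at most $n\ln n$. Second, every test satisfies $\|\hat B-B\|\le\ln^3n$. Gaussian tail bounds show that irregularity is negligible. In a regular slot, pilots, noise and estimation error disturb a stream with energy $O(n\ln^2n)$. By (7), all delivered data are then correct.

Let $J_k$ count the rounds at whose end no test has yet verified $k$ streams. Define the *dead time* $T=L_0\sum_kJ_k\le Nn$. Tests, the rounds in which streams are first verified, and leftover symbols take $O(L_0)$ symbols in total. Hence
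$$S\ge(Nn-T)\ln n-O(n\ln\ln n). \tag{8}$$

**Lemma 5.** *Uniformly over the data string, $\mathbb Ee^{\Lambda T}\le e^{O(L_0)}$.*

*Proof.* Let $Q_j$ be the Hermitian part of $\Omega^\dagger H$ after round $j$, with $Q_0=0$. In a regular slot, $\|\Omega\|=O(\sqrt{n\ln n})$ and $\|Q_j\|=O(n\ln n)$. If $Q_j$ has $k$ eigenvalues of at least $L_0$, then $B$ has $k$ singular values of at least $L_0/\|\Omega\|\ge2\beta_0$. The test then verifies $k$ streams.

Suppose that the slot is regular and $J_k=j_k$ for all $k$. Then $u^\dagger Q_{j_k}u<L_0$ for all unit vectors $u$ in some subspace of dimension $N-k+1$. From these subspaces choose orthonormal vectors $u_N,\dots,u_1$, in that order. Replace this basis by its nearest point in a fixed $1/n$-net of the unitary group, which has $n^{O(1)}$ points. The new basis satisfies
$$\sum_ku_k^\dagger Q_{j_k}u_k\le2NL_0. \tag{9}$$

Now fix a basis. Each round's projection can be chosen before the round, independently of its fresh channel rows and noise. So the left side of (9) is a sum of $(L_0-N)\sum_kj_k$ independent copies of $\sqrt{\rho_0}|h|^2+\Re(\bar zh)$, where $h,z$ are independent $\mathcal{CN}(0,1)$. Moreover,
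$$\mathbb Ee^{-2\sqrt{\rho_0}\left(\sqrt{\rho_0}|h|^2+\Re(\bar zh)\right)}=\mathbb Ee^{-\rho_0|h|^2}=\frac1{1+\rho_0}.$$
The Chernoff bound and a union bound over the net give
$$\mathbb P\{\text{regular},\ J_k=j_k\text{ for all }k\}\le\exp\Bigl(-\Lambda L_0\sum_kj_k+O(L_0)\Bigr).$$
There are $O(\ln^{2N}n)$ tuples $(j_k)$. Irregular slots contribute $o(1)$ to the expectation because $T\le Nn$. ∎

**Theorem 2.** *Let $M\ge n$ and $\alpha/\ln n\to r\in[0,N)$. Then*
$$\ln(1/p^*)=\bigl((w+1)N-r\bigr)\,n\ln(1+\rho)+o(n).$$

*Proof. Converse.* For $r=0$, use Lemma 1. Otherwise fix $0<\delta<r$, and leave only $\lfloor(r-\delta)n\rfloor$ samples unmuted in the first $w+1$ slots. By Lemma 3 and Fano's inequality, the error probability for $U_1$ is bounded away from zero. Apply Lemma 2 and let $\delta\to0$.

*Achievability.* Use the acquisition protocol in (3). By (8), the $j$th event requires a total dead time of at least $n[(j+w)N-jr-j\,o(1)]$ over $j+w$ slots, where $o(1)$ does not depend on $j$. Lemma 5 holds conditionally on earlier slots. The event therefore has probability at most
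$$\exp\bigl(-\Lambda n[wN+j(N-r-o(1))]\bigr).$$
Since $r<N$, the term $j=1$ dominates the sum. Finally, $p_{\rm und}$ is negligible. ∎

### F. Optimal Rate Adaptation

Theorem 2 does not distinguish arrival rates that differ by a constant. For $N=1$ we now resolve such differences. Define
$$\mathcal C(\ell)=\ell\ln(1+\kappa\ell),\qquad\kappa=\frac{\rho^2}{3e(1+\rho)},\qquad C_n=\ln(1+\kappa n).$$
The function $\mathcal C$ is increasing and convex with $\mathcal C(0)=0$. Hence $\mathcal C$ is superadditive and $\mathcal C^{-1}$ is subadditive.

The constant $3e$ comes from sharing power between data and further probing. In the next lemma, $a$ represents the probing effort and $A$ the beamforming gain acquired so far.

**Lemma 6.** *For measurable $a:[0,\ell]\to[0,1)$ and $A(t)=\int_0^ta$,*
$$\int_0^\ell\ln\bigl[(1-a(t))A(t)\bigr]dt\le\ell\ln\frac{\ell}{3e}.$$
*For $\ell=1$, equality is attained by a function $a^*$ whose integral satisfies $A^*(t)\ge t/3$.*

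*Proof.* See Appendix A. ∎

**Lemma 7.** *Let $N=1$. A slot with $\ell$ unmuted samples has information at most $\mathcal C(\ell)+o(n)$, uniformly in $M$, $\ell$ and the strategy.*

*Proof.* See Appendix B. ∎

A code operating this close to its limit cannot simply be allowed to fail, because losing a whole slot would dominate the violation probability. The next protocol repairs such failures within the slot, at a small cost in service.

**Lemma 8.** *Let $N=1$, $M\ge n$, $b\to\infty$ and $\delta>0$. For large $n$, there is a slot protocol with negligible $p_{\rm und}$ and a random variable $T'\in[0,n]$ such that, uniformly over the data string,*
$$S\ge\mathcal C(n-T')-\delta n,\qquad\mathbb Ee^{\Lambda T'}\le e^{O(L_0)}.$$

*Proof.* See Appendix C. ∎

For $j\ge1$, define
$$d_j(\alpha)=(j+w)\left[n-\mathcal C^{-1}\Bigl(\frac{j\alpha n}{j+w}\Bigr)\right],\qquad D(\alpha)=\min_{j\ge1}d_j(\alpha).$$
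Thus $d_j$ is the dead time which, spread evenly over $j+w$ slots, leaves just enough service for $j$ packets.

**Theorem 3.** *Let $N=1$, $M\ge n$ and $b\to\infty$ in (2). Fix $\Delta>0$. Uniformly over arrival rates $0<\alpha\le C_n-\Delta$,*
$$\ln(1/p^*)=D(\alpha)\ln(1+\rho)+o(n/\ln n).$$

*Proof.* For $0\le\ell\le n$, we have $C_n(n-\ell)\le\mathcal C(n)-\mathcal C(\ell)\le(C_n+1)(n-\ell)$. This gives
$$n\frac{wC_n+j(C_n-\alpha)}{C_n+1}\le d_j(\alpha)\le n\frac{wC_n+j(C_n-\alpha)}{C_n},$$
and therefore
$$d_j(\alpha)-d_1(\alpha)\ge\frac{n}{C_n+1}\bigl[(j-1)(C_n-\alpha)-w-1\bigr]. \tag{10}$$
For all $\alpha\le C_n-\Delta/2$, the minimizing $j$ is thus at most $j_0=1+2(w+1)/\Delta$. Fix a small $\delta>0$.

*Converse.* Take the minimizing $j$ and put $\ell^*=\mathcal C^{-1}(j\alpha n/(j+w))$. In each of the first $j+w$ slots, leave $\ell=\lfloor(\ell^*-\delta n/\ln n)^+\rfloor$ samples unmuted. If $\ell=0$, the error probability is at least $1/2$. Otherwise superadditivity gives
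$$\mathcal C(\ell)\le\mathcal C(\ell^*)-(1-o(1))\delta n.$$
By Lemma 7, the total information is at most $j\alpha n-\delta n/2$. Fano's inequality shows that one of the first $j$ packets is wrong with probability at least a constant times $1/\ln n$. Lemma 2 now yields
$$\ln(1/p^*)\le\Lambda D(\alpha)+O(\delta n/\ln n).$$

*Achievability.* Put $\alpha'=\alpha+(w+1)\delta\le C_n-\Delta/2$, and use Lemma 8 in (3). Let $\bar T$ be the average of $T'$ over the $j+w$ slots in the $j$th event. By convexity, that event implies
$$(j+w)\,\mathcal C(n-\bar T)<j\alpha n+(j+w)\delta n\le j\alpha'n.$$
Equivalently, $(j+w)\bar T>d_j(\alpha')$. Its probability is at most $\exp(-\Lambda d_j(\alpha')+O(jL_0))$. By (10) and $L_0=o(n/\ln n)$, the sum over $j$ is at most $\exp(-\Lambda D(\alpha')+O(L_0))$. Subadditivity gives
$$D(\alpha)-D(\alpha')\le(j_0+w)\,\mathcal C^{-1}((w+1)\delta n)=O(\delta n/\ln n).$$
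Since $D(\alpha)\le(w+1)n$, the term $p_{\rm und}$ has no effect. Let $\delta\to0$ in both bounds. ∎

By (10), a single packet determines the exponent when $C_n-\alpha\ge w+1$. Backlog from earlier packets can matter only closer to $C_n$.

**Corollary 1.** *Let $N=1$, $M\ge n$, $b\to\infty$ and $w=0$. Let $\epsilon=e^{-\theta n}$ with fixed $0<\theta<\ln(1+\rho)$. The largest packet size for which $p^*\le\epsilon$ is*
$$\ell\ln\left(1+\frac{\rho^2\ell}{3e(1+\rho)}\right)+o(n),\qquad\text{where }\ \ell=n-\frac{\ln(1/\epsilon)}{\ln(1+\rho)}.$$

*Proof.* Here $D(\alpha)=n-\mathcal C^{-1}(\alpha n)$. Changing $\alpha n$ from $\mathcal C(\ell)$ by $\pm\delta n$ changes $D$ by at least $\delta n/(C_n+1)$. This exceeds the remainder in Theorem 3. The claim follows because $p^*$ is nondecreasing in the packet size. ∎

This answers the training question of [1] for such arrays. The deadline must have room for $\ln(1/\epsilon)/\ln(1+\rho)$ symbols of unsuccessful training, and no coding method avoids that cost. The protocol that attains it stops pure training as soon as a beam is verified, and continues to learn while it sends data.

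## IV. Numerical Evaluation

Lemma 1 holds at every blocklength, so it can be evaluated directly. Take the slot length $n=250$ and the target $10^{-8}$ used in [1], with $N=1$, $w=0$ and $b=0$. The target requires $\Psi\ge\ln(5\cdot10^7)$, which gives the following necessary SNRs.

| Transmit antennas | 4 | 16 | 64 | 250 or more |
|---|---|---|---|---|
| Necessary SNR (dB) | 1.2 | −8.9 | −10.9 | −11.3 |

Going from 64 antennas to an unlimited number lowers this bound by less than 0.5 dB. With perfect CSI, the required SNR would tend to zero on a linear scale.

The time cost $\ln(1/\epsilon)/\ln(1+\rho)$ for $\epsilon=10^{-8}$ is about 5 symbols at 15 dB, 27 at 0 dB and 193 at −10 dB. These three values only illustrate the formula. The remainders in Theorems 1–3 decay slowly, and we do not claim that they are small at $n=250$.

## V. Conclusions and Future Work

For i.i.d. Rayleigh fading learned through noiseless feedback, we found the optimal delay violation exponent at constant rate for every growing array. For $M\ge n$ we found its trade-off with the arrival rate, and for one receive antenna with a growing burst allowance we resolved that trade-off to a vanishing rate gap. In all these results, a received sample is worth at most $\ln(1+\rho)$ nats of reliability, however large the array.

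The trade-off at growing rates remains open for $M<n$, as does the refined trade-off for $N>1$. Our converses also apply when the feedback is a delayed or quantized version of the outputs, but our protocols use exact feedback. It would be useful to know how much feedback is needed to reach the same limits.

## Appendix A: Proof of Lemma 6

By scaling, take $\ell=1$. For $0<t\le2/3$, define $p(t)\ge1$ by $t=(1+p)e^{1-p}/3$, and put $A^*=pe^{1-p}/3$. For $t\ge2/3$, put $p=3(1-t)$ and $A^*=1/3$. Differentiation gives
$$p'=-1/A^*,\qquad a^*=(A^*)'=(1-1/p)^+.$$
The function $A^*$ is concave and runs from $0$ to $1/3$, so $A^*(t)\ge t/3$.

Since $p(t)=\int_t^1ds/A^*(s)$, concavity of the logarithm and Fubini's theorem give
$$\int(\ln A-\ln A^*)\le\int\frac{A-A^*}{A^*}=\int p\,(a-a^*).$$
At each $t$, the value $a^*$ maximizes $\ln(1-a)+pa$ over $[0,1)$. Hence $a^*$ is optimal. Its value is
$$-\ln3+\int_1^\infty(1-p)\frac{pe^{1-p}}3\,dp=-\ln3-1.\qquad∎$$

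## Appendix B: Proof of Lemma 7

Fix a small $\eta>0$. Choose $L$ with $b+\ln n=o(L)$ and $L=o(n/\ln n)$. Divide the unmuted samples into segments of length $L$, appending zero inputs if needed. This changes $\mathcal C(\ell)$ by $o(n)$. Each segment has energy at most $L\rho'$, where $\rho'=\rho(1+b/L)\to\rho$.

For segment $j$, let $\hat h^{(j)}$ be the estimate at its start. Let $f$ be a unit vector along it, chosen arbitrarily if the estimate is zero. With sums taken over the segment, define
$$\ln(1+\bar v_j)=\frac1L\sum_t\mathbb E\ln(1+v_t),\qquad s_j=\frac1L\sum_t|x_t^\dagger f|^2,\qquad W_j=1+\frac1L\sum_t|Y_t|^2.$$

*Entropy.* Bound the output entropy of the segment with the reference density
$$\sum_{i\ge1}\frac{(\pi i)^{-L}e^{-\|y\|^2/i}}{i(i+1)}.$$
The term $i=\lfloor W_j\rfloor$ is at least $(\pi eW_j)^{-L}/(2W_j^2)$. As in Lemma 3, $\mathbb EW_j=O(n)$. By (4), the conditional entropy of the segment is $L\ln(\pi e(1+\bar v_j))$. So the information $\mathcal I$ of the slot satisfies
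$$\mathcal I\le L\sum_j\bigl[\mathbb E\ln W_j-\ln(1+\bar v_j)\bigr]+o(n). \tag{11}$$

*Power.* Let $X$ hold the segment's inputs, and let $\Sigma$ be the covariance at its start. By (4),
$$\prod_t(1+v_t)=\det(I+X^\dagger\Sigma X)\le\det(I+X^\dagger X)\le(1+\rho'-s_j)^L(1+L\rho').$$
The last step separates the rank-one term $X^\dagger ff^\dagger X$ and bounds the remaining determinant by its trace. Jensen's inequality gives $\mathbb Es_j\le\rho-\bar v_j+o(1)$. With $\tilde\rho=\rho+2\eta$, we obtain $\mathbb Es_j+\eta\le\tilde\rho-\bar v_j$ for large $n$.

*Gain.* By (5) and concavity of $1-e^{-x}$,
$$\mathbb E\|\hat h^{(j)}\|^2\le L\sum_{i<j}\frac{\bar v_i}{1+\bar v_i}.$$
Doob's inequality within the segment gives $\mathbb E\sum_t|Y_t-x_t^\dagger\hat h^{(j)}|^2=O(L^2)$. Thus, for some $R_j\ge0$ with $\mathbb ER_j=O(L)$ at fixed $\eta$,
$$W_j\le(1+\eta)s_j\|\hat h^{(j)}\|^2+R_j\le(1+\eta)(s_j+\eta)\bigl(\|\hat h^{(j)}\|^2+R_j/\eta\bigr).$$

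*Optimization.* Put
$$a_j=\frac{1+\tilde\rho}{\tilde\rho}\cdot\frac{\bar v_j}{1+\bar v_j}\in[0,1),\qquad\text{so that}\qquad\frac{\tilde\rho-\bar v_j}{1+\bar v_j}=\tilde\rho(1-a_j).$$
Apply Jensen's inequality separately to the logarithm of each factor in the bound on $W_j$. For a constant $c>0$ depending on $\eta$, (11) becomes
$$\mathcal I\le L\sum_j\ln\left[\frac{\tilde\rho^2}{1+\tilde\rho}(1-a_j)\Bigl(cL+L\sum_{i<j}a_i\Bigr)\right]+\eta n+o(n).$$
Apply Lemma 6 to the function that equals $1/2$ on an initial interval of length $2cL$, and then equals $a_1,a_2,\dots$ on intervals of length $L$. The initial interval changes either side by $O(L\ln n)=o(n)$. Hence $\mathcal I\le\ell\ln(\kappa\ell)+O(\eta)n+o(n)$. Let $\eta\to0$. ∎

## Appendix C: Proof of Lemma 8

Fix a small $\eta>0$ and a frame length $q$ with $\delta_q\le\eta$. Frames of energy at most $q\rho$ satisfy (2) once $b\ge2q$. Let $L$ be the smallest multiple of $q$ that is at least $n/\ln^{1/4}n$. Regularity now includes the additional tests below, and irregularity remains negligible.

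*Acquisition.* Run the acquisition protocol until it first verifies a beam $f_0$, at time $\tau$. Put $\tau=n$ if it never does. Since $\tau\le T+O(L_0)$, Lemma 5 gives
$$\mathbb Ee^{\Lambda\tau}\le e^{O(L_0)}. \tag{12}$$
Let $\ell=n-\tau$. If $\ell<L_0$, send nothing more. If $L_0\le\ell<4L$, send one guarded codeword of power $\rho$ on $f_0$. In both cases $S\ge\mathcal C(\ell)-o(n)$.

Otherwise use $J=\lfloor\ell/(L+L_1)\rfloor-1$ segments of length $L$, each followed by a test of length $L_1$. Then $2\le J\le\ln^{1/4}n$, and a tail of between $L$ and $3L$ symbols remains.

*Segments.* Define $a_j$, the pilot power $v_j$ and the nominal gain $g_j$ by
$$a_j=(1-\eta)J\int_{(j-1)/J}^{j/J}a^*,\qquad u_j=\frac{v_j}{1+v_j}=\frac{\rho\,a_j}{1+\rho},\qquad g_j=L\sum_{i<j}u_i.$$
By Lemma 6,
$$g_j=\frac{(1-\eta)\rho}{1+\rho}JL\,A^*\Bigl(\frac{j-1}J\Bigr)\ge\frac{(1-\eta)\rho}{3(1+\rho)}(j-1)L. \tag{13}$$
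Segment $j$ sends pilots of power $v_j$ on fresh antennas, together with a codeword of power $\rho-v_j\ge\eta\rho$ on the current beam.

Afterwards the transmitter projects the codeword out of the outputs and multiplies by $\sqrt{v_j}/(1+v_j)$. This gives a vector $\mu_j$ supported on the fresh antennas. It tests the unit beam along $\mu_1+\dots+\mu_j$. The next segment uses this beam if it is verified, and $f_0$ otherwise.

The first segment uses a guarded code on $f_0$. Segment $j\ge2$ uses a fresh random codebook with frame length $q$ and size
$$\mathsf M_j=e^{-2\eta L}\varepsilon_j^{-(L-1)},\qquad\varepsilon_j=\frac{(1+\eta)(1+v_j)}{(1-\eta)(\rho-v_j)g_j}=\frac{1+\eta}{(1-\eta)\rho(1-a_j)g_j}.$$
The receiver orders its codewords by distance from the received line. Through feedback, the transmitter knows the rank of the true one.

*Tail.* The tail carries a guarded codeword of power $\rho$ on $f_0$. Its first bit says whether all ranks equal one. If they do not, the ranks follow, in fields of $\lceil n\ln\ln n\rceil$ bits each. The rest carries data. The fields take at most $n\sqrt{\ln n}$ nats, while the tail holds at least $\frac12n\ln^{3/4}n$ nats.

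*Correctness.* In a regular slot, every beam in use has gain at least $\beta_0/2$ in magnitude, and pilots and noise have received energy $O(n\ln n)$. By (7), the guarded codewords are decoded correctly, and each true random codeword is $\varepsilon_0$-close to its output.

The other codewords are independent of that output. Since $1/\varepsilon_j=O(n)$, Lemma 4(a) bounds the expected number that are $\varepsilon_0$-close by $e^{O(L\ln\ln n)}=e^{o(n)}$. By Markov's inequality, a rank overflows its field with negligible probability. Outside the negligible event $\mathcal N$ of irregularity or overflow, all delivered data are correct.

*Typical ranks.* Both $\|\mu_j\|^2$ and $\mu_j^\dagger h$ are sums of $L-1$ independent, uniformly subexponential terms of mean $u_j$. Bernstein's inequality and (13) show that, except with probability $e^{-cL}$ for some $c>0$, the following hold for all $j\ge2$:

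- The beam along $\mu_1+\dots+\mu_{j-1}$ has squared gain at least $(1-\eta)g_j$.
- Pilots and noise in segment $j$ have received energy at most $(1+\eta)L(1+v_j)$.

By Lemma 4(a), some false codeword is $\varepsilon_j$-close with probability at most $Le^{-\eta L}$ in each segment. Let $\mathcal B$ be the union of these exceptional events, taken to be empty if $\ell<4L$. After decreasing $c$, its probability given the acquisition history is at most $e^{-cL}$. Outside $\mathcal B\cup\mathcal N$, all the new beams in use are verified because $g_j/\beta_0^2\to\infty$. Then (6) holds with $\varepsilon_j$, so every rank is one.

*Service.* Jensen's inequality and monotonicity of $A^*$ give
$$\sum_{j=2}^J\ln(1-a_j)\ge J\int_0^1\ln(1-a^*),\qquad\sum_{j=2}^J\ln A^*\Bigl(\frac{j-1}J\Bigr)\ge J\int_0^1\ln A^*,$$
where we also used that both integrands are nonpositive. Lemma 6 and (13) therefore yield
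$$\sum_{j=2}^J\ln\mathsf M_j\ge(J-1)L\ln(\kappa JL)-O(\eta)n-o(n).$$
The first segment and the tail occupy $O(L)$ symbols and carry $\ln n-O(\ln\ln n)$ nats per symbol. The tests cost $o(n)$ nats. We have $L\ln\ln n=o(n)$ and $JL=\ell-O(L)$, and $x\ln x$ is uniformly continuous on $[0,1]$. For small enough $\eta$, the total before subtracting rank fields is thus at least $\mathcal C(\ell)-\delta n$. Outside $\mathcal N$,
$$S\ge\mathcal C(n-\tau)-\delta n-n\sqrt{\ln n}\,\mathbf 1_{\mathcal B}.$$

Put $T'=n$ on $\mathcal N$, and otherwise
$$T'=\min\bigl\{n,\ \tau+2n\mathbf 1_{\mathcal B}/\sqrt{\ln n}\bigr\}.$$
For large $n$, $\mathcal C(2n/\sqrt{\ln n})\ge n\sqrt{\ln n}$. Superadditivity gives $S\ge\mathcal C(n-T')-\delta n$ when $T'<n$, and this bound is trivial when $T'=n$. Finally, (12) and $n/\sqrt{\ln n}=o(L)$ give
$$\mathbb Ee^{\Lambda T'}\le\mathbb Ee^{\Lambda\tau}\Bigl(1+e^{2\Lambda n/\sqrt{\ln n}-cL}\Bigr)+e^{\Lambda n}\,\mathbb P\{\mathcal N\}\le e^{O(L_0)}.\qquad∎$$
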